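# In high dimension, a Gaussian kernel density estimate can have exponentially many modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian mean-shift defines one cluster for each mode of a kernel density estimate. An estimate built on $M$ points with a common isotropic width can have more than $M$ modes, but the published examples known to us have only polynomially many. We count modes according to their rate, that is, the rate of linear convergence of mean-shift at the mode. We prove: (1) there are absolute constants $c>0$ and $r_0<1$ such that, for every large $M$, some set of $M$ equally weighted points in $\mathbb R^M$ has, at a suitable width, at least $2^{cM}$ modes of rate at most $r_0$; (2) for fixed $r<1$ and any weights, the number of modes of rate at most $r$ is $2^{O(M)}$ in every dimension, so the order in (1) is optimal for such modes, and it is $O(M)$ in fixed dimension; (3) an explicit sequence of data sets of growing dimension has at least $\exp(M^{c/\log\log M})$ modes, with rates tending to $0$. The proof of (1) is probabilistic, and the constants it gives are very poor.

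**Keywords:** mean-shift algorithm, Gaussian mixtures, kernel density estimators, number of modes, rate of convergence

## 1 Modes and rates of convergence of Gaussian mean shift

Mode-based clustering does not ask the user for the number of clusters, but reads it off a density estimate. It is therefore important to know how many modes the estimate can create from a given number of points. The same question decides whether it is feasible to list all the modes of a mixture [4]. Our aim is to show that the number can be exponential for the most standard estimate, the one with Gaussian kernels, equal weights and a single width.

Given points $\boldsymbol\mu_1,\dots,\boldsymbol\mu_M\in\mathbb R^D$, weights $\pi_m>0$ and a width $\sigma>0$, the density and the posterior probabilities of its components are

$$p(\mathbf x)\propto\sum_{m=1}^M\pi_m e^{-\|\mathbf x-\boldsymbol\mu_m\|^2/2\sigma^2},\qquad p(m|\mathbf x)\propto\pi_m e^{-\|\mathbf x-\boldsymbol\mu_m\|^2/2\sigma^2}.\tag{1}$$

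Gaussian mean-shift iterates the following mapping $\mathbf f$, whose Jacobian $\mathbf J$ is a posterior covariance:

$$\mathbf f(\mathbf x)=\sum_m p(m|\mathbf x)\boldsymbol\mu_m,\qquad \mathbf J(\mathbf x)=\frac1{\sigma^2}\sum_m p(m|\mathbf x)(\boldsymbol\mu_m-\mathbf f(\mathbf x))(\boldsymbol\mu_m-\mathbf f(\mathbf x))^T.\tag{2}$$

Differentiation gives $\sigma^2\nabla\log p=\mathbf f(\mathbf x)-\mathbf x$ and $\sigma^2\nabla^2\log p=\mathbf J-\mathbf I$. We call the largest eigenvalue of $\mathbf J$ at a fixed point of $\mathbf f$ its *rate*. A fixed point of rate $r<1$ is a nondegenerate mode. Mean-shift converges to it from a whole neighbourhood, and the error shrinks asymptotically by a factor $r$ per iteration or better.

Carreira-Perpiñán [5] identified this iteration as an EM algorithm and studied how the rate depends on $\sigma$. He also discussed the number of modes, which is at most $M$ in one dimension but not in two, and judged that an excess is seldom seen in practice. The basic example, suggested by Duistermaat and analysed by Carreira-Perpiñán and Williams [7], is an equilateral triangle with a very shallow fourth mode at its centre. Edelsbrunner, Fasy and Rote [9] studied regular simplices and their Cartesian products. Products of triangles give $M^{\log4/\log3}\approx M^{1.26}$ modes, which is the fastest growth we know of in the literature for the model (1). The review [6] describes the high-dimensional situation as poorly understood.

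If each component may have its own full covariance matrix, Améndola, Engström and Haase [1] obtain $\binom MD+M$ modes by crossing very thin components. This mechanism is not available in (1). They also prove an upper bound on the number of nondegenerate stationary points, which is $2^{O(M^2)}$ for (1); see Nguyen [12] for further bounds. That (1) always has finitely many stationary points was proved only recently, by Wang; see [2, 14], which extend his result to general covariances. Okahara and Kobayashi [13] showed that four is the exact maximum for $M=3$.

We bring together the two questions of [5], speed and number, by counting the modes of rate at most $r$. Section 2 shows that there can be $2^{cM}$ of them for a fixed $r<1$. Section 3 gives an upper bound of the same exponential order, and a linear one in fixed dimension. Section 4 shows that, even when $r\to0$, their number can exceed every quasi-polynomial in $M$. Four standard facts, (F1)–(F4), are stated in appendix A.

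## 2 Exponentially many modes

**Theorem 1.** *There are absolute constants $c>0$ and $r_0<1$ with the following property. For every sufficiently large $M$, there are $M$ points in $\mathbb R^M$ and a width $\sigma$ such that the estimate (1) with equal weights has at least $2^{cM}$ modes of rate at most $r_0$. The points can be taken at mutual distances of at least $c\sqrt M\sigma$.*

The idea is to draw $O(n)$ Gaussian vectors in $\mathbb R^n$ and look for modes near a sphere whose radius $\rho$ is a large constant. We estimate the probability that one given point of the sphere is almost a mode, and compare volumes. The tangential directions contribute a factor of order $\rho$ per dimension. The radial direction requires an unlikely event: the posterior mean must be pushed outwards while the posterior variance is reduced. We give the data two levels, a common part for each small family of points and an individual part for each point. The two levels move the mean and the variance in different proportions, and this makes the cost per dimension of the unlikely event *independent of $\rho$*. For large $\rho$ the gain exceeds the cost.

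The volume comparison is an elementary form of the first-moment (Kac–Rice) counts used for spin glasses [3] and empirical risks [11]. Correlations on two levels are familiar from Derrida's generalised random energy model [8].

### 2.1 From approximate stationary points to modes

For $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N\in\mathbb R^n$ and $\lambda\in[1,2]$, define

$$L(\mathbf y)=\log\sum_{m=1}^N e^{\boldsymbol\xi_m^T\mathbf y}-\frac\lambda2\|\mathbf y\|^2,\qquad P_m(\mathbf y)=\frac{e^{\boldsymbol\xi_m^T\mathbf y}}{\sum_{m'}e^{\boldsymbol\xi_{m'}^T\mathbf y}}.$$

Let $\mathbf C(\mathbf y)$ be the covariance of the $\boldsymbol\xi_m$ under the probabilities $P_m(\mathbf y)$. Then $\nabla L=\sum_mP_m\boldsymbol\xi_m-\lambda\mathbf y$ and $\nabla^2L=\mathbf C-\lambda\mathbf I$. Fix $\gamma\in(0,1/206]$, and call $\mathbf y$ a *near-mode* if

$$\max_m\|\boldsymbol\xi_m\|^2\le4n,\qquad\|\nabla L(\mathbf y)\|\le\frac2n,\qquad\mathbf C(\mathbf y)\preceq(\lambda-2\gamma)\mathbf I,\qquad\max_mP_m(\mathbf y)\le\frac{4\gamma}n.\tag{3}$$

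When the first condition holds, we associate with these vectors the equally weighted estimate with the following $2N$ points and width:

$$\boldsymbol\mu_{m,\pm}=(\boldsymbol\xi_m,\pm b_m\mathbf e_m)\in\mathbb R^n\times\mathbb R^N,\qquad b_m=\sqrt{5n-\|\boldsymbol\xi_m\|^2},\qquad\sigma^2=\lambda.\tag{4}$$

Here $\mathbf e_m$ is the $m$th coordinate vector. All these points have the same norm. Since $b_m^2\ge n$, their mutual distances are at least $\sqrt{2n}\ge\sqrt n\,\sigma$.

**Lemma 1.** *Let $n$ be large enough in terms of $\gamma$, and put $\delta=5/(\gamma n)$. Within distance $\delta$ of every near-mode there is a point $\mathbf y^*$ such that $(\lambda\mathbf y^*,\mathbf 0)$ is a mode of the estimate (4), of rate at most $1-\gamma/2$.*

*Proof.* Let $\mathbf y$ be a near-mode and $\|\mathbf y'-\mathbf y\|\le\delta$. Every exponent changes by at most $2\sqrt n\,\delta$, so $P_m(\mathbf y')\le e^{4\sqrt n\delta}P_m(\mathbf y)$. A variance is the smallest mean squared deviation from a constant, so also $\mathbf C(\mathbf y')\preceq e^{4\sqrt n\delta}\mathbf C(\mathbf y)$. Since $\sqrt n\,\delta\to0$, for large $n$ we have throughout this ball

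$$\mathbf C(\mathbf y')\preceq(\lambda-\gamma)\mathbf I,\qquad P_m(\mathbf y')\le8\gamma/n.\tag{5}$$

On the boundary of the ball, Taylor's formula gives $L(\mathbf y')-L(\mathbf y)\le2\delta/n-\gamma\delta^2/2<0$. Hence $L$ has a stationary point $\mathbf y^*$ inside.

At $\mathbf x^*=(\lambda\mathbf y^*,\mathbf 0)$, each of the two points $\boldsymbol\mu_{m,\pm}$ has posterior probability $P_m(\mathbf y^*)/2$. The posterior mean is therefore $\mathbf x^*$. By the symmetry in the signs, $\mathbf J(\mathbf x^*)$ is block diagonal, with blocks $\mathbf C(\mathbf y^*)/\lambda$ and $\operatorname{diag}(P_m(\mathbf y^*)b_m^2)/\lambda$. By (5), their norms are at most $1-\gamma/2$ and $40\gamma\le1/2$, respectively. ∎

### 2.2 Random data with two levels

A *family* consists of $s$ vectors $(\mathbf g_0+\mathbf g_j)/\sqrt2$, $j=1,\dots,s$, where $\mathbf g_0,\dots,\mathbf g_s$ are independent $\mathcal N(\mathbf 0,\mathbf I_n)$. A *block* consists of $\alpha$ independent families. Our vectors $\boldsymbol\xi_m$ are the members of $n$ independent blocks, so $N=n\alpha s$. The integers $s\ge3$ and $\alpha$ will be absolute constants. They determine positive numbers $\rho$, $S$ and $\gamma$ by

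$$e^{\rho^2/2}=s-1,\qquad S^2=\frac{(s-1)^2}s,\qquad\gamma=\frac S{\sqrt\alpha}.\tag{6}$$

The joint law of the vectors is rotation invariant. Different coordinates are independent. In each coordinate the $N$ values have law $\mathcal N(\mathbf 0,\mathbf R)$, where $\mathbf R$ has entries $1$ on the diagonal, $1/2$ between members of a family and $0$ elsewhere.

Let $z_1,\dots,z_s$ be the first coordinates of the members of one family. Define four statistics of the family by

$$T_i=\frac1s\sum_{j=1}^s e^{\rho z_j-\rho^2/2}\,\phi_i(z_j-\rho),$$

$$\phi_0(t)=1,\qquad\phi_1(t)=\frac t\rho,\qquad\phi_2(t)=\frac{t^2-1}{\rho^2},\qquad\phi_3(t)=\frac{|t|}\rho.$$

Write $\langle\cdot\rangle$ for the average over the $\alpha$ families of a block. We call the block *good* if

$$102\gamma<\langle T_1\rangle<103\gamma,\qquad\langle T_2\rangle<-48\gamma,\tag{7}$$

$$\tfrac12\le\langle T_0\rangle\le2,\qquad\langle T_0^2\rangle\le4S^2,\qquad\langle T_3^2\rangle\le4S^2,\qquad\max|z|\le\alpha,\tag{8}$$

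where the maximum is over all first coordinates in the block. The probability of this event does not depend on $n$.

**Lemma 2.** *There are $\beta>0$ and integers $s,\alpha$ such that $\rho\ge240/\beta$, $\gamma\le1/206$, and a block is good with probability at least $\beta$.*

*Proof.* Multiplying the standard normal density by $e^{\rho z-\rho^2/2}$ shifts its mean to $\rho$. Hence $\mathrm ET_0=1$ and $\mathrm ET_1=\mathrm ET_2=0$. Similarly, let $\mathrm E_h$ denote expectation over a pair $(z,z')$ of jointly normal standard variables with correlation $h$. Tilting by $e^{\rho(z+z')}$ shifts both means to $(1+h)\rho$, so

$$\mathrm E_h\big[e^{\rho(z+z')-\rho^2}\phi_i(z-\rho)\phi_l(z'-\rho)\big]=e^{h\rho^2}\,\mathrm E_h\big[\phi_i(z+h\rho)\phi_l(z'+h\rho)\big].$$

In the product $T_iT_l$, a fraction $1/s$ of the terms have $h=1$ and the others have $h=1/2$. By (6), both $e^{\rho^2}/s$ and $(1-1/s)e^{\rho^2/2}$ equal $S^2$. Thus

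$$\mathrm E[T_iT_l]=S^2\sum_{h\in\{1,1/2\}}\mathrm E_h\big[\phi_i(z+h\rho)\phi_l(z'+h\rho)\big].\tag{9}$$

In particular $\mathrm ET_0^2=2S^2$. By the Cauchy–Schwarz inequality, $\mathrm ET_3^2\le S^2(5/4+2/\rho^2)$, which is at most $2S^2$ when $\rho\ge2$.

Let $\boldsymbol\Sigma_s$ be the covariance matrix of $(T_1,T_2)/S$. As $s\to\infty$ we have $\rho\to\infty$, and so $\phi_1(z+h\rho)\to h$ and $\phi_2(z+h\rho)\to h^2$ in mean square. By (9),

$$\boldsymbol\Sigma_s\to\boldsymbol\Sigma_\infty=\begin{pmatrix}1\\1\end{pmatrix}\begin{pmatrix}1\\1\end{pmatrix}^T+\begin{pmatrix}1/2\\1/4\end{pmatrix}\begin{pmatrix}1/2\\1/4\end{pmatrix}^T,\tag{10}$$

and $\boldsymbol\Sigma_\infty$ is nonsingular. We choose the constants in the following order.

1. Let $3\beta>0$ be the probability of the open set $O=(102,103)\times(-\infty,-48)$ under $\mathcal N(\mathbf 0,\boldsymbol\Sigma_\infty)$.
2. Fix $s$ so large that $\rho\ge240/\beta$ and that $O$ has probability more than $2\beta$ under $\mathcal N(\mathbf 0,\boldsymbol\Sigma_s)$.
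3. With $s$ fixed, let $\alpha\to\infty$, so that $\gamma\to0$. By the central limit theorem, $(\langle T_1\rangle,\langle T_2\rangle)/\gamma$ converges in law to $\mathcal N(\mathbf 0,\boldsymbol\Sigma_s)$. Hence (7) eventually has probability at least $2\beta$. By the law of large numbers and the Gaussian tail bound, the probability of (8) tends to $1$. Any sufficiently large $\alpha$ therefore has the required properties. ∎

Equation (10) is where the two levels are needed. Independent points would give only its first term, and the limiting law would give no mass to $O$. From now on $\beta,s,\alpha,\rho,\gamma$ are fixed and only $n$ grows.

### 2.3 The probability of a near-mode

**Lemma 3.** *For every large $n$ there is a deterministic $\lambda\in[1,2]$ such that each point $\mathbf y$ of norm $\rho$ is a near-mode with probability at least*

$$\Pi_n=\frac{\beta^n}{2\lceil\rho n\rceil}\left(\frac1{8\gamma n}\right)^{n-1}.$$

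*Proof.* By rotation invariance we may take $\mathbf y=(\rho,\mathbf 0)$. Write $\boldsymbol\xi_m=(z_m,\boldsymbol\eta_m)$ with $\boldsymbol\eta_m\in\mathbb R^{n-1}$, and put

$$w_m=\frac1Ne^{\rho z_m-\rho^2/2},\qquad W=\sum_mw_m,\qquad\text{so that}\quad P_m(\mathbf y)=\frac{w_m}W.$$

**Radial coordinates.** With probability at least $\beta^n$, all the blocks are good. Averaging (7) and (8) over the blocks then gives

$$\tfrac12\le W\le2,\qquad102\gamma\rho<\sum_mw_m(z_m-\rho)<103\gamma\rho,\qquad\sum_mw_m\big((z_m-\rho)^2-1\big)<-48\gamma\rho^2.\tag{11}$$

The total weight of a family $F$ is $w_F=T_0/(n\alpha)$. By (8), each family has $T_0\le2S\sqrt\alpha$. Using (8) again for the sums, we obtain

$$\max_Fw_F\le\frac{2\gamma}n,\qquad\sum_Fw_F^2\le\frac{4\gamma^2}n,\qquad\sum_F\Big(\sum_{m\in F}w_m|z_m-\rho|\Big)^2\le\frac{4\gamma^2\rho^2}n.\tag{12}$$

Define $\lambda^*=\sum_mw_mz_m/(\rho W)$. By (11),

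$$1+\frac{102\gamma}W<\lambda^*<1+206\gamma\le2.\tag{13}$$

Divide $[1,2]$ into $\lceil\rho n\rceil$ equal intervals. By the pigeonhole principle there is a deterministic $\lambda\in[1,2]$ for which the event

$$\mathcal Z=\Big\{\text{all blocks are good and }|\lambda^*-\lambda|\le\frac1{\rho n}\Big\}$$

has probability at least $\beta^n/\lceil\rho n\rceil$. This event depends only on the $z_m$. We condition on values of the $z_m$ in $\mathcal Z$, which leaves the law of the $\boldsymbol\eta_m$ unchanged.

**Tangential coordinates.** Put

$$\mathbf u=\sum_mw_m\boldsymbol\eta_m,\qquad\mathbf v=\sum_mw_m(z_m-\rho)\boldsymbol\eta_m,\qquad\mathbf B=\sum_mw_m\boldsymbol\eta_m\boldsymbol\eta_m^T,$$

and consider the events

$$\mathcal A=\Big\{\|\mathbf u\|\le\frac1{2n}\Big\},\qquad\mathcal B=\Big\{\mathbf B\preceq(W+48\gamma)\mathbf I,\ \ \|\mathbf v\|\le48\gamma\rho,\ \ \max_m\|\boldsymbol\eta_m\|^2\le3n\Big\}.$$

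The $n-1$ coordinates of $\mathbf u$ are independent centred normal variables of variance $\mathbf w^T\mathbf R\mathbf w\le\sum_Fw_F^2\le4\gamma^2/n$. The event $\mathcal A$ holds if each has absolute value at most $1/(2n^{3/2})$, which is at least $1/(4\gamma n)$ standard deviations. A standard normal variable lies in $[-t,t]$ with probability at least $t/2$ when $0\le t\le1$. So for large $n$,

$$\Pr(\mathcal A)\ge(8\gamma n)^{-(n-1)}.$$

Next we bound the probability that each of the three conditions in $\mathcal B$ fails.

- For a unit vector $\mathbf b$, the variable $\mathbf b^T\mathbf B\mathbf b$ has the law of $\mathbf g^T\mathbf A\mathbf g$, where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_N)$ and $\mathbf A=\mathbf R^{1/2}\operatorname{diag}(\mathbf w)\mathbf R^{1/2}$. The matrix $\mathbf A$ is a direct sum of positive semidefinite matrices, one for each family, with traces $w_F$. Hence $\operatorname{tr}\mathbf A=W$, and (12) gives $\|\mathbf A\|_{\rm Frob}\le2\gamma/\sqrt n$ and $\|\mathbf A\|\le2\gamma/n$. By (F1) with $t=4n$, we have $|\mathbf b^T\mathbf B\mathbf b-W|\le24\gamma$ except with probability $2e^{-4n}$. By (F2), $\|\mathbf B-W\mathbf I\|\le48\gamma$ except with probability $2\cdot9^ne^{-4n}$, which tends to $0$.
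- By (12), $\mathrm E\|\mathbf v\|^2\le4\gamma^2\rho^2$. By Markov's inequality, the second condition fails with probability at most $4/48^2$.
- Each $\|\boldsymbol\eta_m\|^2$ is $\chi^2_{n-1}$, and so exceeds $3n$ with exponentially small probability. There are only $N=O(n)$ of them.

Thus $\Pr(\mathcal B)\ge1/2$ for large $n$, uniformly over the values of the $z_m$ in $\mathcal Z$.

Both $\mathcal A$ and $\mathcal B$ are defined by upper bounds on seminorms of the centred Gaussian vector $(\boldsymbol\eta_1,\dots,\boldsymbol\eta_N)$. For the condition on $\mathbf B$, the seminorm is the operator norm of the matrix with rows $\sqrt{w_m}\,\boldsymbol\eta_m^T$. Both events are therefore closed, convex and symmetric, and (F3) gives $\Pr(\mathcal A\cap\mathcal B)\ge\Pr(\mathcal A)/2$. Removing the conditioning, $\Pr(\mathcal Z\cap\mathcal A\cap\mathcal B)\ge\Pi_n$.

**Verification of (3).** Suppose that $\mathcal Z$, $\mathcal A$ and $\mathcal B$ all hold. For $n\ge\alpha^2$ we have $\|\boldsymbol\xi_m\|^2\le\alpha^2+3n\le4n$. By (11) and (12), $P_m(\mathbf y)\le4\gamma/n$. The gradient is $\nabla L(\mathbf y)=(\rho(\lambda^*-\lambda),\mathbf u/W)$, and each of its two parts has norm at most $1/n$.

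It remains to bound the covariance. Let $\mathbf e=(a,\mathbf b)$ be a unit vector. The variance $\mathbf e^T\mathbf C(\mathbf y)\mathbf e$ is at most the second moment about $\mathbf e^T\mathbf y$. Therefore

$$\begin{aligned}W\big(\mathbf e^T\mathbf C(\mathbf y)\mathbf e-1\big)&\le a^2\sum_mw_m\big((z_m-\rho)^2-1\big)+2a\,\mathbf v^T\mathbf b+\mathbf b^T(\mathbf B-W\mathbf I)\mathbf b\\&\le48\gamma\big(-\rho^2a^2+2\rho|a|\,\|\mathbf b\|+\|\mathbf b\|^2\big)\\&\le96\gamma\|\mathbf b\|^2\le96\gamma.\end{aligned}$$

Together with (13), this gives $\mathbf e^T\mathbf C(\mathbf y)\mathbf e\le\lambda^*-6\gamma/W\le\lambda^*-3\gamma$. This is at most $\lambda-2\gamma$ once $1/(\rho n)\le\gamma$. ∎

### 2.4 Counting the modes

*Proof of theorem 1.* Take $n$ large and $\lambda$ as in lemma 3. Give the sphere $\|\mathbf y\|=\rho$ its uniform probability measure. By Fubini's theorem, the expected measure of the set of near-modes on this sphere is at least $\Pi_n$. Fix a realisation of the vectors for which the measure is at least $\Pi_n$. Since near-modes exist, the estimate (4) is defined.

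By lemma 1, the near-modes are covered by balls of radius $\delta=5/(\gamma n)$ whose centres correspond to distinct modes of rate at most $1-\gamma/2$. If such a ball meets the sphere, the intersection lies within distance $2\delta$ of a point of the sphere. By (F4) its measure is at most $(2\delta/\rho)^{n-1}$. Hence the number of these modes is at least

$$\Pi_n\left(\frac{\rho\gamma n}{10}\right)^{n-1}=\frac\beta{2\lceil\rho n\rceil}\left(\frac{\beta\rho}{80}\right)^{n-1}\ge\frac{\beta\,3^{n-1}}{2\lceil\rho n\rceil}\ge2^n$$

for large $n$. The estimate has $2N=2\alpha sn$ points, in dimension $n+N\le2N$.

Given a large $M$, take $n=\lfloor M/(2\alpha s)\rfloor$ and embed this data set in $\mathbb R^M$. This only adds zero eigenvalues to the Jacobians. Place the remaining $M-2N$ points far from the data and from one another. As they move to infinity, their kernels tend to zero on bounded sets, together with two derivatives. So $2^n$ nondegenerate modes persist, with rates at most $r_0=1-\gamma/4$, and all mutual distances are at least $\sqrt n\,\sigma$. Since $\alpha$ and $s$ are absolute constants, the theorem follows. ∎

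Thus exponentially many modes are compatible with equal weights, with widely separated points, and with a rate of convergence that stays away from $1$ as $M$ grows.

## 3 Speed of convergence limits the number of modes

We now show that the order $2^{\Theta(M)}$ cannot be exceeded by modes whose rate is bounded away from $1$. The reason is that two modes can be close only if mean-shift is slow at both. In this section the weights and the dimension are arbitrary.

**Lemma 4.** *Let $\mathbf x\ne\mathbf x'$ be modes of (1) of rate at most $r<1$. Then*

$$\|\mathbf x-\mathbf x'\|^2\ge2(1-r)\sigma^2,\qquad\sum_m\Big(\sqrt{p(m|\mathbf x)}-\sqrt{p(m|\mathbf x')}\Big)^2\ge\frac{1-r}{1+r}.$$

*Proof.* Rescale so that $\sigma=1$. Write $p_m=p(m|\mathbf x)$, $p'_m=p(m|\mathbf x')$ and $d=\|\mathbf x'-\mathbf x\|$. By (1), the log-ratio $l_m=\log(p'_m/p_m)$ equals $\boldsymbol\mu_m^T(\mathbf x'-\mathbf x)$ plus a constant. By (2), its variance under either posterior is at most $rd^2$.

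The numbers $a=-\sum p_ml_m$ and $a'=\sum p'_ml_m$ are Kullback–Leibler divergences, so they are nonnegative. Since the posterior means are $\mathbf x$ and $\mathbf x'$, we have $a+a'=d^2$. Also $(p'_m-p_m)/(p'_m+p_m)=\tanh(l_m/2)$, which implies $2(p'_m-p_m)l_m\le(p_m+p'_m)l_m^2$. Summing over $m$,

$$2d^2\le\sum_m(p_m+p'_m)l_m^2\le2rd^2+a^2+a'^2\le2rd^2+d^4.$$

This is the first inequality.

For the second, put $h_m=\big(\boldsymbol\mu_m-\frac12(\mathbf x+\mathbf x')\big)^T(\mathbf x'-\mathbf x)/d$. Its means under the two posteriors are $-d/2$ and $d/2$, and both second moments are at most $r+d^2/4$. By the Cauchy–Schwarz and triangle inequalities,

$$d=\sum_m\big(\sqrt{p'_m}-\sqrt{p_m}\big)\big(\sqrt{p'_m}+\sqrt{p_m}\big)h_m\le\Big(\sum_m\big(\sqrt{p'_m}-\sqrt{p_m}\big)^2\Big)^{1/2}\sqrt{4r+d^2}.$$

Finally, $d^2\ge2(1-r)$ gives $d^2/(4r+d^2)\ge(1-r)/(1+r)$. ∎

**Theorem 2.** *Let $0<r<1$. For any $M$ points in $\mathbb R^D$, any weights and any width, the number of modes of (1) of rate at most $r$ is at most*

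$$\min\left\{\left(1+2\sqrt{\frac{1+r}{1-r}}\right)^{M},\ \ M\left(1+\sqrt{\frac{2rD}{1-r}}\right)^{D}\right\}.$$

*Proof.* By comparing volumes, a ball of radius $R$ in $\mathbb R^k$ contains at most $(1+2R/\epsilon)^k$ points at mutual distances at least $\epsilon$. The vectors $(\sqrt{p(m|\mathbf x)})_{m=1}^M$ lie in the unit ball of $\mathbb R^M$, so the second inequality of lemma 4 gives the first bound.

At a mode of rate at most $r$ we have $\sum_mp(m|\mathbf x)\|\boldsymbol\mu_m-\mathbf x\|^2=\sigma^2\operatorname{tr}\mathbf J(\mathbf x)\le rD\sigma^2$. The mode therefore lies within $\sigma\sqrt{rD}$ of a data point. Applying the first inequality of lemma 4 in each of these $M$ balls gives the second bound. ∎

Theorems 1 and 2 together determine the order of growth.

**Corollary.** *For each fixed $r\in[r_0,1)$, the largest number of modes of rate at most $r$ of an estimate (1) with $M$ points, over all dimensions, is $2^{\Theta(M)}$. This holds both for equal and for arbitrary weights.*

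The second bound of theorem 2 also shows that high dimension is unavoidable. For fixed $r<1$, having $2^{cM}$ modes of rate at most $r$ requires $D=\Omega(M/\log M)$. In a fixed dimension, as in image segmentation, the number of such modes is $O(M)$.

## 4 Many modes with fast convergence

The constant $r_0$ of theorem 1 is extremely close to $1$. One might hope that a large excess of modes is always accompanied by slow convergence, so that the rate could be used to discard them. The next construction rules this out. It uses the restrictions of polynomials to lines, as in low-degree testing [17]. The data set has a very large symmetry group, so it suffices to exhibit one mode.

**Theorem 3.** *There is an absolute constant $c>0$ and an explicit sequence of equally weighted data sets of $0/1$ vectors, with sizes $M\to\infty$ and growing dimension, with the following property. At a suitable width, the estimate (1) has at least $\exp(M^{c/\log\log M})$ modes of rate $O\big((\log\log M)^2/\log M\big)$.*

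*Proof.* **The data.** Let $k\ge3$, let $q$ be a prime with $k^2\le q\le2k^2$, and let $\mathbb F$ be the field with $q$ elements. Index the coordinates by pairs $(a,b)\in\mathbb F^k\times\mathbb F$. For each affine line $\ell\subset\mathbb F^k$, and each function $g:\ell\to\mathbb F$ that is a polynomial of degree at most $k$ in an affine parameter of $\ell$, take the point

$$\boldsymbol\mu_{\ell,g}=\sum_{a\in\ell}\mathbf e_{a,g(a)}.$$

These points are distinct and have the same norm. There are $q^{k-1}(q^k-1)/(q-1)$ lines and $q^{k+1}$ functions on each, so $q^{3k-1}\le M\le q^{3k}$.

**A fixed point.** Let $|g|$ be the number of points of $\ell$ at which $g$ is nonzero, and put $\kappa=(k+2)\log q/(q-k)$. Draw $\ell$ uniformly, and then $g$ with probability proportional to $e^{-\kappa|g|}$. The normalising constant is the same for every line. A nonzero $g$ has $|g|\ge q-k$, so

$$\Pr(g\ne0\mid\ell)\le q^{k+1}e^{-\kappa(q-k)}=1/q.\tag{14}$$

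The law of $g$ is invariant under translations of the parameter and under multiplication by nonzero scalars. Hence $\epsilon=\Pr(g(a)=b\mid\ell)$ is the same for all $\ell$, all $a\in\ell$ and all $b\ne0$. By (14), $q\epsilon\le1/(q-1)\le1/2$.

A given point lies on $\ell$ with probability $\theta=q^{1-k}$. So the mean $\mathbf x=\mathrm E\boldsymbol\mu_{\ell,g}$ has coordinates $x_{a,0}=\theta(1-(q-1)\epsilon)$ and $x_{a,b}=\theta\epsilon$ for $b\ne0$. Consequently $\boldsymbol\mu_{\ell,g}^T\mathbf x$ equals a constant minus $\theta(1-q\epsilon)|g|$. Choose

$$\sigma^2=\theta(1-q\epsilon)/\kappa\ \ge\ \theta/(2\kappa).$$

The posterior at $\mathbf x$ is then exactly the law from which we drew $(\ell,g)$, and so $\mathbf f(\mathbf x)=\mathbf x$.

**Its rate.** For a unit vector $\mathbf y$, put $X=\boldsymbol\mu_{\ell,g}^T\mathbf y$ and $X_0=\sum_{a\in\ell}y_{a,0}$. Two given distinct points both lie on $\ell$ with probability $\theta_2=\theta(q-1)/(q^k-1)\le\theta^2$. The indicators of the events $a\in\ell$ therefore have covariance matrix

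$$(\theta-\theta_2)\mathbf I+(\theta_2-\theta^2)\mathbf 1\mathbf 1^T\preceq\theta\mathbf I,$$

and $\operatorname{var}X_0\le\theta$. The difference $X-X_0$ vanishes when $g=0$. In all cases the Cauchy–Schwarz inequality gives $(X-X_0)^2\le2q\sum_{a\in\ell}\sum_by_{a,b}^2$. With (14), this yields $\mathrm E(X-X_0)^2\le2\theta$. Thus $\operatorname{var}X\le2\theta+4\theta$, and the rate is at most

$$6\theta/\sigma^2\le12\kappa=O(\log k/k).$$

In particular $\mathbf x$ is a mode when $k$ is large.

**Its orbit.** Let $G$ be a polynomial on $\mathbb F^k$ of total degree at most $k$. The permutation of coordinates $(a,b)\mapsto(a,b+G(a))$ preserves the data set, so it carries $\mathbf x$ to a mode of the same rate. The largest coordinates of that mode are exactly those on the graph of $G$. Since $k<q$, distinct polynomials have distinct graphs. We obtain $q^{\binom{2k}k}\ge\exp(2^k)$ modes.

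Finally, $k\le\log M\le9k\log k$. Hence $\log k\le\log\log M$ and $k\ge\log M/(9\log\log M)$, which gives both estimates in the statement. ∎

## 5 Conclusion

A Gaussian kernel density estimate on $M$ points in $\mathbb R^M$, with equal weights and one isotropic width, can have $2^{cM}$ modes. Mean-shift then has exponentially many open convergence domains, of which at most $M$ contain a data point, and listing all the modes takes exponential time. For modes of rate at most a fixed $r\in[r_0,1)$, the order $2^{\Theta(M)}$ is exact. Since the points (4) have equal norms, the iteration for them is also the softmax update of a modern Hopfield network [15]. Such a network can therefore have exponentially more attractors than stored patterns.

These are worst-case results. The constants $c$ and $1-r_0$ given by our proof are far too small to be of numerical use, and the modes of theorem 1 lie far from the data, where the density is low. We make no claim about data sets met in applications.

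Two gaps remain. Without a bound on the rate, the largest number of nondegenerate modes lies between our $2^{cM}$ and the $2^{O(M^2)}$ of [1]. By theorem 2, a superexponential example would need rates tending to $1$. For small fixed $r$, we do not know whether the count can be exponential, since theorem 3 gives only $\exp(M^{c/\log\log M})$.

## A Standard facts used in section 2

**(F1)** (Laurent and Massart [10, lemma 1], after diagonalisation.) If $\mathbf A$ is positive semidefinite, $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$ and $t>0$, then

$$\Pr\big(|\mathbf g^T\mathbf A\mathbf g-\operatorname{tr}\mathbf A|>2\|\mathbf A\|_{\rm Frob}\sqrt t+2\|\mathbf A\|t\big)\le2e^{-t}.$$

**(F2)** ([18, sections 4.2 and 4.4].) The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points. For every symmetric matrix $\mathbf H$, the norm $\|\mathbf H\|$ is at most twice the maximum of $|\mathbf b^T\mathbf H\mathbf b|$ over the net.

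**(F3)** (Gaussian correlation inequality, Royen [16].) For a centred Gaussian measure on a Euclidean space, and closed convex sets $\mathcal A,\mathcal B$ symmetric about the origin, $\Pr(\mathcal A\cap\mathcal B)\ge\Pr(\mathcal A)\Pr(\mathcal B)$.

**(F4)** On the unit sphere of $\mathbb R^n$, $n\ge2$, the points within Euclidean distance $t\le1$ of a given point of the sphere have uniform measure at most $t^{n-1}$. Indeed, the sine of the angular radius of this cap is at most $t$, so its measure is at most

$$\int_0^t\frac{u^{n-2}\,du}{\sqrt{1-u^2}}\Big/\ 2\int_0^1\frac{u^{n-2}\,du}{\sqrt{1-u^2}}.$$

Substituting $u=tv$ in the numerator bounds this ratio by $t^{n-1}/2$.
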